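# The limits of feedback against measurement-induced overconcentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated measurements make a monitored generative circuit forget its input. For Haar-random circuits with $N_A$ system qubits and $N_B$ measured ancillas per step, Mo, Zhang and Zhuang found that input sensitivity decays on the time scale $d_A=2^{N_A}$. We determine, for large $N_A$, how far this can be improved by inserting arbitrary system unitaries, chosen with knowledge of the circuit, between the random blocks. With immediate feedback and highly diverse inputs, such as Haar-random states, the optimal sensitivity settles at $\max\{0,1-2^{N_B-N_A-1}\}$ to any fixed precision. It stays there for a number of steps exponential in $d_A$. Feedback therefore stops overconcentration exactly when $N_B\le N_A$. If outcomes reach the controller $\ell$ steps late, the loss can still be kept small forever when $N_A-(\ell+2)N_B$ is large. If instead $\ell N_B\ge12N_A$ and $4\log_2N_A\le N_B\le N_A$, every protocol overconcentrates within $d_A^{1+O(1/N_B)}$ steps. This includes all trained controls without feedback. The protocols are not claimed to be efficient.

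## I. Introduction

Quantum generative models such as the quantum denoising diffusion probabilistic model (QuDDPM) [2] draw randomness from mid-circuit measurements. Mo, Zhang and Zhuang [1] identified a cost of doing so: along a fixed measurement trajectory, different inputs are driven to the same output. They quantified this overconcentration by the input sensitivity $\mathcal S$. For $t\ll d_A$ Haar-random steps with ancilla dimension $d_B=2^{N_B}$, they obtained, to leading order,

$$\mathbb E\,\mathcal S_t\simeq\mathcal S_0-\frac{t}{d_A}\Big(1-\frac1{d_B}\Big)\Delta_3, \tag{1}$$

where $\Delta_3\simeq1$ for diverse inputs. The same time scale governs purification and information lifetimes in random monitored dynamics [3,4].

Reference [1] responds by truncating the circuit. It notes that Eq. (1) does not cover optimized circuits, and it proposes feedback as a future direction. These remarks lead to the question studied here: if the random blocks are kept and everything between them is optimized, how much sensitivity can be saved, and for how long?

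We show that the answer is set by the ancilla size, which enters Eq. (1) only through a bounded factor, and by how promptly the outcomes are used.

## II. Overview

We prove three results.

First, we find the optimal long-time sensitivity under immediate unitary feedback (Theorem 1). For $N_B\le N_A$ it equals that of a Haar-random ensemble on $N_A-N_B+1$ qubits, and it lasts for a time doubly exponential in $N_A$. For $N_B>N_A$, no feedback improves the time scale of Eq. (1).

Second, we show that feedback tolerates a backlog of almost $N_A$ unread measurement bits when the ancilla is small (Theorem 2).

Third, for ancillas of at least logarithmic size, a backlog of $12N_A$ bits defeats every protocol (Theorem 3). In that range, training the controls without feedback extends the concentration time by at most a factor $d_A^{O(1/N_B)}$.

Several earlier ideas are used. Maassen and Kümmerer showed that dark subspaces are the obstruction to purification [5], and determinant functionals measure the approach to purity in Ref. [6]. Undoing measurement back-action by feedback goes back to Refs. [7,8], and feedback that accelerates purification was studied in Ref. [9]. Every block has a dark subspace of dimension $\lfloor d_A/d_B^2\rfloor$ [10,11]. Liu recently proved that it has a dark qubit whenever $d_B<d_A$, which is sharp in the worst case [12].

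Those existence results protect a state that is already encoded. Here the input fills the whole space and the controls are unitary, so the measurements themselves must do the encoding. The main new steps are to show that they can do so with vanishing loss, and to bound the decay rate uniformly over all controls.

Section III defines the model, Secs. IV and V state the results, and the appendices contain the proofs.

## III. Controlled monitored circuits

### A. Model and input sensitivity

Each step applies a *block* $U_{AB}$ to the system and a fresh ancilla, then measures the ancilla. Write $K_z={}_B\langle z|U_{AB}|\mathbf 0\rangle_B$ and $M_z=K_z^\dagger K_z$. The blocks are Haar random. They may be independent, as in Ref. [1], or a single block may be repeated. Our theorems cover both cases.

Before step $t$ we apply a *control*, a unitary $V_t$ on the system. It may depend on all the blocks and on the input ensemble. A protocol has *delay* $\ell$ if $V_t$ may also depend on $z_1,\dots,z_{t-1-\ell}$, and on no later outcome. Thus $\ell=0$ is immediate feedback, and $\ell=\infty$ describes trained controls without feedback.

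Let $\rho_0$ be the average input state. For a record $\boldsymbol z$ of length $t$, put $L_{\boldsymbol z}=K_{z_t}V_t\cdots K_{z_1}V_1$ and $\sigma_{\boldsymbol z}=L_{\boldsymbol z}\rho_0L_{\boldsymbol z}^\dagger$. The input sensitivity of Ref. [1] is

$$\mathcal S_t=1-\sum_{\boldsymbol z}\frac{\operatorname{tr}\sigma_{\boldsymbol z}^2}{\operatorname{tr}\sigma_{\boldsymbol z}}. \tag{2}$$

The function $\operatorname{tr}\sigma^2/\operatorname{tr}\sigma$ is subadditive, and $K_z\sigma K_z^\dagger$ has the spectrum of $\sigma^{1/2}M_z\sigma^{1/2}$. Hence $\mathcal S_t$ never increases.

We write $\mathcal S_t^{(\ell)}$ for its maximum over protocols of delay $\ell$. "With high probability" refers to the blocks, in the limit $N_A\to\infty$, uniformly in $N_B\ge1$ and $\ell$.

### B. Dark subspaces

A subspace with projector $P$ is *dark* for a block if $PM_zP=c_zP$ for all $z$. Each $K_z$ then acts on it as a multiple of an isometry.

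We call a block *$(k,\kappa,\epsilon)$-balanced* if it has a dark subspace of dimension $k$, with all $c_z>0$, such that

$$M_z\le\kappa c_zI,\qquad \beta:=\frac1k\sum_z\frac{\|(I-P)M_zP\|_2^2}{c_z}\ge\frac1\kappa,\qquad |\xi_z|\le\epsilon,\qquad\sum_zc_z\xi_z^2\le\frac\kappa{d_A}, \tag{3}$$

where $\xi_z=\operatorname{tr}M_z/(d_Ac_z)-1$ and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Such a block couples the subspace to its complement but hardly distinguishes the two.

## IV. Optimal input sensitivity with feedback

Our main result is the following (see proof in Appendix E).

**Theorem 1.** *For every $\eta>0$ there is $c>0$ such that, with high probability, every input ensemble with $\mathcal S_0\ge1-c$ satisfies*

$$\Big|\mathcal S_t^{(0)}-\max\Big\{0,\,1-\frac{d_B}{2d_A}\Big\}\Big|\le\eta\qquad\text{for}\quad d_A/c\le t\le e^{cd_A}. \tag{4}$$

*For a repeated block, the upper limit on $t$ can be dropped. If $N_B>N_A$, then with high probability $\mathcal S_t^{(0)}\le Ce^{-t/(Cd_A)}$ for all inputs and all $t$, with $C$ an absolute constant.*

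Haar-random inputs qualify, since they have $\mathcal S_0=1-1/d_A$. The plateau is $3/4$ at $N_B=N_A-1$, is $1/2$ at $N_B=N_A$, and vanishes at $N_B=N_A+1$.

A parameter count suggests the value. A $k$-dimensional subspace has about $2kd_A$ real parameters, while darkness imposes about $d_B(k^2-1)$ conditions. This allows $k=2d_A/d_B$ and no more.

The count does not show that the plateau is reachable, because a fixed $k$-dimensional subspace holds only a fraction $k/d_A$ of a Haar-random input. Our protocol instead rotates the $k$ leading eigenvectors of the current conditional state into the dark subspace at every step. It works for any balanced blocks, random or not (see proof in Appendix B).

**Proposition 1.** *Fix $k\ge2$, $\kappa\ge1$ and $\eta>0$. There is $\epsilon>0$ such that the following holds for large $d_A$. If all blocks are $(k,\kappa,\epsilon)$-balanced and $\mathcal S_0\ge1-\epsilon$, then one protocol with immediate feedback achieves $\mathcal S_t\ge1-1/k-\eta$ for all $t$.*

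The intuition comes from the eigenvalue dynamics described in Ref. [3]. Darkness removes the relative noise and the mutual repulsion of the $k$ leading eigenvalues. What remains is repulsion from the other eigenvalues, and it pushes the smaller leading eigenvalues harder than the larger ones. All $k$ therefore rise together toward $1/k$.

## V. Delayed feedback and trained controls

With delay $\ell$, the controller has a backlog of $\ell N_B$ unread bits. A moderate backlog is harmless (see proof in Appendix B).

**Theorem 2.** *Fix an integer $k\ge2$, and suppose $(\ell+2)N_B\le N_A-\log_2k$. With high probability, every input ensemble admits a protocol of delay $\ell$ with*

$$\mathcal S_t\ge\mathcal S_0-C\,\frac{\log k}{k}\qquad\text{for all }t, \tag{5}$$

*where $C$ is an absolute constant.*

For fixed $N_B$, the regime simulated in Ref. [1], the total loss thus tends to zero with system size at unlimited depth. A backlog larger by a constant factor reverses the picture, provided the ancilla is not too small (see proof in Appendix D).

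**Theorem 3.** *Suppose $4\log_2N_A\le N_B\le N_A$ and $\ell N_B\ge12N_A$, where $\ell=\infty$ is allowed. With high probability, for all inputs and all $t$,*

$$\mathcal S_t^{(\ell)}\le C\exp\!\big(-t/d_A^{\,1+C/N_B}\big), \tag{6}$$

*where $C$ is an absolute constant.*

The bound holds for all controls at once, so they may be optimized after the blocks are drawn. When $N_B$ is proportional to $N_A$, it gives the concentration time $O(d_A)$ found in Ref. [1].

## VI. Discussion and outlook

For random blocks, overconcentration is not an unavoidable consequence of depth. It can be stopped if and only if $N_B\le N_A$, and in the range of Theorem 3 stopping it requires prompt use of the record.

The results have limits. They concern input sensitivity, as the theorems of Ref. [1] do, and impose no target ensemble. The controls are trained but the blocks are not, so fully trained QuDDPM blocks are covered only if they satisfy Eq. (3). The controls are arbitrary unitaries and may be expensive to compute and implement.

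Two quantitative questions remain open. One is the critical backlog, which lies between about $N_A$ and $12N_A$ bits when $4\log_2N_A\le N_B\ll N_A$. The other is whether a bound like Eq. (6) holds for one or two ancilla qubits.

## Appendix A: Notation and random-block estimates

Write $d=d_A$ and $m=d_B$, and take $d$ large. Constants $C,c>0$ may change from line to line. They may depend on parameters declared fixed, but not on $d,m,\ell,t$. The operator norm is $\|\cdot\|$, and $[B]_0$ is the traceless part of $B$. For a tuple of matrices, $\|\cdot\|_2^2$ is the sum of the squared Hilbert–Schmidt norms.

For $\sigma\ge0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $\theta_k=\sum_{j>k}\lambda_j$, and let $e_r$ be the elementary symmetric polynomial of degree $r$. Then

$$\theta_k(\sigma)\le\big[r!\,e_r(\sigma)\big]^{1/r},\qquad r=k+1. \tag{A1}$$

Indeed, at unit trace, $r!\,e_r$ is the probability that $r$ independent draws from the spectrum are distinct, which is at least $\theta_k^{\,k}$.

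A Haar block can be written $K_z=G_zW^{-1/2}$, where the $G_z$ are independent standard complex Gaussian $d\times d$ matrices and $W=\sum_zG_z^\dagger G_z$. Put $H_z=G_z^\dagger G_z-dI$. For Hermitian $H$,

$$\varphi(H):=\mathbb E\,e^{i\operatorname{tr}(G_z^\dagger G_zH)/\sqrt d}=\det(I-iH/\sqrt d)^{-d},\qquad e^{-\|H\|_2^2/2}\le|\varphi(H)|\le\Big(1+\frac{\|H\|_2^2}d\Big)^{-d/2}. \tag{A2}$$

**Lemma 1.** *With probability at least $1-e^{-cd}$, statement (i) holds, and so do (ii)–(iv) if $m\le2d$. All constants are absolute.*

(i) $\|(W/md)^{1/2}-I\|\le1.1/\sqrt m$.

(ii) $\|G_z\|\le3\sqrt d$ *and* $\big|\|G_z\|_2^2-d^2\big|\le d^{3/2}$ *for all $z$.*

(iii) $\|(S^\dagger H_zT)_z\|_2\le Cd\,\|S\|_2\|T\|_2$ *for all matrices $S,T$.*

(iv) $\mu_z:=\operatorname{tr}M_z/d\ge c/m$, $\ \|M_z\|\le C/m$ *and* $\|[M_z]_0\|_2^2\ge cd/m^2$ *for all $z$.*

*Proof.* Parts (i) and (ii) are standard Gaussian estimates [13].

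For unit vectors $a\in\mathbb R^m$ and $u\in\mathbb C^d$, Bernstein's inequality bounds the probability that $|\sum_za_zu^\dagger H_zu|>Cd$ by $2e^{-cCd}$. Nets for $a$ and $u$ have size $e^{O(d)}$. Hence $\|\sum_za_zH_z\|\le Cd$ for all $a$, which gives (iii) entry by entry.

The first two bounds in (iv) follow from (i) and (ii). On the kernel of its first $d-\lceil\alpha d\rceil$ rows, $G_z$ acts as a square Gaussian matrix of size $\lceil\alpha d\rceil$, of norm at most $3\sqrt{\alpha d}$. So $M_z$ has $\alpha d$ eigenvalues below $C\alpha/m$. For small $\alpha$ these are below $\mu_z/2$, which gives the third bound. ∎

## Appendix B: Protocols

We use random controls below. Fixing a realization at least as good as the average makes them deterministic.

### 1. Locking the leading eigenspace

**Lemma 2.** *Suppose every block after step $T$ has a dark subspace of dimension $km^\ell$. Any protocol of delay $\ell$ can be continued after step $T$ so that, for all $t$,*

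$$\mathcal S_t\ge\mathcal S_T-2\sum_{|\boldsymbol z|=T}\theta_k(\sigma_{\boldsymbol z}).$$

*Proof.* Track the image of the leading $k$-dimensional eigenspace of $\sigma_{\boldsymbol z}$. At each later step, the unread outcomes leave at most $m^\ell$ possibilities for this image. Rotate their span into the dark subspace of the next block.

Split the normalized state at time $T$ as $\rho=\rho'+\rho''$, where $\rho'$ is the leading part and $\operatorname{tr}\rho''=\theta$. Every later branch acts on $\rho'$ as a multiple of an isometry. By subadditivity, the later mean purity is at most $\operatorname{tr}\rho'^2/(1-\theta)+\theta\le\operatorname{tr}\rho^2+2\theta$. The case $t<T$ follows from monotonicity. ∎

### 2. Proof of Theorem 2

**Lemma 3.** *Fix $k\ge2$, and suppose the first $Cd$ blocks satisfy Lemma 1(iv). There are $T\le Cd$ and record-independent controls such that $\mathcal S_T-2\sum_{\boldsymbol z}\theta_k(\sigma_{\boldsymbol z})\ge\mathcal S_0-C\log k/k$, with $C$ absolute.*

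*Proof.* Choose $V$ Haar random, draw $z$ with probability $\mu_z$, and put $N=V^\dagger M_zV/\mu_z$. This matrix is bounded, and its spectrum has mean $1$ and variance $v\ge c$.

Up to a unitary, a state $\rho$ becomes $(\rho+\Delta)/n$ with Born weight $n=1+\operatorname{tr}\Delta$, where $\Delta=\rho^{1/2}(N-I)\rho^{1/2}$. The entries of $N-I$ have mean zero and mean square $O(1/d)$. Treating $n\ge1/2$ and $n<1/2$ separately, the mean purity grows by

$$\mathbb E\,n\,\|(\rho+\Delta)/n-\rho\|_2^2\le4\,\mathbb E\big[\|\Delta\|_2^2+(\operatorname{tr}\Delta)^2\big]\le C/d.$$

For $r=k+1$, expanding in principal minors gives

$$\mathbb E_V\,e_r(\rho+\Delta)=e_r(\rho)\,\frac{e_r(N)}{\binom dr}=e_r(\rho)\Big[1-\binom r2\frac vd+O_k(d^{-2})\Big].$$

By Jensen's inequality, the Born average of $e_r^{1/r}$ shrinks by a factor $1-ck/d$ per step, with $c$ absolute. Take $T=\lceil d\log k/(ck)\rceil$ and apply (A1). ∎

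Any $j$ Hermitian matrices of size $d\ge(K-1)(j+1)^2$ compress to scalars on a common $K$-dimensional subspace ([11], Proposition 2.4, refining [10]). Taking $j=m-1$, every block has a dark subspace of dimension $d/m^2\ge km^\ell$. Lemmas 1–3 now prove Theorem 2. ∎

### 3. Proof of Proposition 1

*Protocol.* For $T=\lceil Ld\rceil$ steps, map the $k$ leading eigenvectors into the dark subspace. Then apply independent Haar unitaries on that subspace and on its complement. After step $T$, use Lemma 2.

Let $\mathbb E$ average over these controls and over outcomes drawn with probabilities $c_z$. Evolve $\sigma_0=\rho_0$ by $\sigma'=K_zV\sigma V^\dagger K_z^\dagger/c_z$. Born averages of spectral functions that are homogeneous of degree one are then $\mathbb E$-averages of the same functions of $\sigma_t$. In particular, $\operatorname{tr}\sigma_t$ is a martingale.

*One step.* In an eigenbasis, write $\sigma=\Lambda\oplus\tau$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Put $\bar\lambda=\operatorname{tr}\Lambda/k$ and $\theta=\operatorname{tr}\tau$. In this basis,

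$$N=\frac{V^\dagger M_zV}{c_z}=\begin{pmatrix}I&\Xi\\ \Xi^\dagger&N'\end{pmatrix},\qquad\mathbb EN'=I,\qquad\mathbb E|\Xi_{ij}|^2=b:=\frac\beta{d-k}.$$

Set $B=\Xi\tau^{1/2}$ and $\tau'=\tau^{1/2}(N'-\Xi^\dagger\Xi)\tau^{1/2}\ge0$. Then $\sigma^{1/2}N\sigma^{1/2}=D^\dagger D$, where $D=\left(\begin{smallmatrix}\Lambda^{1/2}&B\\0&\tau'^{1/2}\end{smallmatrix}\right)$. So $\sigma'$ has the spectrum of

$$DD^\dagger=\sigma+\Delta,\qquad\Delta=\begin{pmatrix}BB^\dagger&B\tau'^{1/2}\\ \tau'^{1/2}B^\dagger&\tau'-\tau\end{pmatrix}.$$

Ky Fan's principle gives $\bar\lambda'\ge\bar\lambda$ and $\mathbb E\theta'\le\mathbb E\operatorname{tr}\tau'=(1-kb)\theta$. Hence

$$\mathbb E\theta_T\le e^{-kL/\kappa}. \tag{B1}$$

The mean eigenvalue of $N'-I$ is $d\xi_z/(d-k)$. By concentration on the sphere, the entries of $\Xi$ and $[N']_0$ have $L^4$ norm $O(d^{-1/2})$. With Eq. (3), this gives $\mathbb E(\operatorname{tr}\sigma')^2\le(1+C_0/d)(\operatorname{tr}\sigma)^2$, where $C_0$ depends only on $\kappa$.

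Stop the analysis when $\operatorname{tr}\sigma_t$ first exceeds a constant $R>1$. By optional stopping, the Born probability of stopping by time $T$ is at most $\mathbb E(\operatorname{tr}\sigma_T)^2/R\le e^{C_0(L+1)}/R$.

From here on, constants may also depend on $R$ and on a small $\delta>0$. Before stopping, the quantity $\zeta=\|B\|_2+\|\tau^{1/2}(N'-I)\tau^{1/2}\|_2$ is bounded, and the same moment estimates give

$$\|\Delta\|_2\le C\zeta,\qquad\mathbb E\zeta^{5/2}\le C\omega/d,\qquad\omega:=\epsilon^{1/2}+d^{-1/4}.$$

Since $\|\tau'^{1/2}-\tau^{1/2}\|\le\|\tau'-\tau\|^{1/2}$, the off-diagonal block of $\Delta$ is within $C\zeta^{3/2}$ of $\Xi\tau$. For any weights $0\le w_{ij}\le1/\delta$ determined by $\sigma$, it follows that

$$\mathbb E\sum_{i\le k<j}w_{ij}|\Delta_{ij}|^2=b\sum_{i\le k<j}w_{ij}\lambda_j^2+O(\omega/d). \tag{B2}$$

Define $h(x)=\sum_{j>k}\lambda_j^2/(x-\lambda_j)$. It is convex and decreasing for $x>\lambda_{k+1}$.

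*The mean leading eigenvalue rises.* Apply Ky Fan's principle to the graph of the $(d-k)\times k$ matrix $S_{ji}=\Delta_{ji}/(\lambda_i-\lambda_j+\delta)$. Expanding to second order,

$$k(\bar\lambda'-\bar\lambda)\ge\|B\|_2^2+\sum_{i\le k<j}\big[2\operatorname{Re}\Delta_{ij}S_{ji}-(\lambda_i-\lambda_j)|S_{ji}|^2\big]-C\zeta^3\ge\|B\|_2^2+\sum_{i\le k<j}\frac{|\Delta_{ij}|^2}{\lambda_i-\lambda_j+\delta}-C\zeta^3.$$

Let $ky$ be the positive part of the last expression. Then $0\le y\le C\zeta^2$ and $\bar\lambda'\ge\bar\lambda+y$. By (B2) and the convexity of $h$,

$$\mathbb Ey\ge b\theta+b\,h(\bar\lambda+\delta)-C\omega/d. \tag{B3}$$

*No eigenvalue runs ahead.* Take a smooth compactly supported $f$ that vanishes on $(-\infty,\delta]$ and increases strictly on $[\delta,\kappa R]$. Put $\Phi=\operatorname{tr}f(\sigma-\bar\lambda I)$. If $P_k$ projects onto the first $k$ coordinates, monotonicity gives $\Phi'\le\operatorname{tr}f(\sigma-\bar\lambda I+\Delta-yP_k)$.

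For $A=\operatorname{diag}(a_i)$ and Hermitian $Y$, we use the standard expansion

$$\operatorname{tr}f(A+Y)=\operatorname{tr}f(A)+\sum_if'(a_i)Y_{ii}+\frac12\sum_{i,j}\frac{f'(a_i)-f'(a_j)}{a_i-a_j}|Y_{ij}|^2+O_f(\|Y\|_2^3).$$

Its remainder is dimension independent, by Fourier transforming $f$ and applying Duhamel's formula. Here $a_j=\lambda_j-\bar\lambda\le0$ for $j>k$, and the leading block of $Y=\Delta-yP_k$ is $O(\zeta^2)$. Therefore

$$\Phi'-\Phi\le\sum_{i:\ \lambda_i>\bar\lambda+\delta}f'(\lambda_i-\bar\lambda)\Big[(BB^\dagger)_{ii}+\sum_{j>k}\frac{|\Delta_{ij}|^2}{\lambda_i-\lambda_j}-y\Big]+C\zeta^3.$$

By (B2) and (B3), each bracket has mean at most $b[h(\lambda_i)-h(\bar\lambda+\delta)]+C\omega/d\le C\omega/d$. Thus the stopped process has $\mathbb E\Phi_T\le\Phi_0+CL\omega$.

*Conclusion.* If $\epsilon\le\delta^2$, then $\lambda_1(\rho_0)\le\delta$ and $\Phi_0=0$. Purity is at most the largest eigenvalue, and $\mathbb E\bar\lambda\le1/k$. Markov's inequality for $\Phi_T$ gives

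$$1-\mathcal S_T\le\mathbb E\lambda_1(\sigma_T)\le\frac1k+2\delta+\frac{CRL\omega}{f(2\delta)}+\frac{e^{C_0(L+1)}}R.$$

Choose $\delta$, then $L$, then $R$, and finally $\epsilon$ and $d$. Lemma 2 and (B1) complete the proof. ∎

## Appendix C: Balanced dark subspaces in Haar blocks

**Lemma 4.** *Fix a power of two $k\ge2$. There is $\kappa=\kappa(k)$ such that, for each fixed $\epsilon>0$, a Haar block with $m=2d/k$ is $(k,\kappa,\epsilon)$-balanced with probability at least $1-e^{-cd}$. For $m\le2d/k$, it has a $k$-dimensional dark subspace with probability at least $1-e^{-cd}$.*

We use the second moment method, as is done for random polynomial systems in Ref. [14], and then amplify the probability.

Let $m=2d/k$ and $n=k^2-1$. For a $d\times k$ isometry $X$, put $F_z(X)=d^{-1/2}[X^\dagger H_zX]_0\in\mathbb R^n$. Call $X$ a *near-zero* if $\|F_z(X)\|_2\le1/d$ for all $z$. Let $Z$ be the Haar measure of the set of near-zeros.

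### 1. Second moment

For traceless $A$, the phase of $\varphi(XAX^\dagger)$ is at most $\|A\|_2^3/\sqrt d$. Fourier inversion, (A2) and $\cos x\ge1-x^2/2$ show that $F_z(X)$ has density at least $(2\pi)^{-n/2}(1-C/d)$ on the ball of radius $1/d$.

For a second isometry $Y$, let $Q=X^\dagger Y$ and $\mathcal CB=[QBQ^\dagger]_0$. For traceless $A$ and $B$,

$$\|XAX^\dagger+YBY^\dagger\|_2^2=\|A\|_2^2+\|B\|_2^2+2\langle A,\mathcal CB\rangle.$$

By (A2), the joint density of $F_z(X)$ and $F_z(Y)$ is at most $(2\pi)^{-n}(1+C/d)\det(I-\mathcal C^{T}\mathcal C)^{-1/2}$.

Change bases so that $Q=\operatorname{diag}(\sqrt{x_i})$, which makes $0\le\mathcal C\le I$. The off-diagonal matrices contribute

$$\prod_{i\ne j}(1-x_ix_j)\ge\prod_i(1-x_i)^{k-1}$$

to the determinant. On traceless diagonal matrices, $\mathcal C$ is a compression of $\operatorname{diag}(x_i)$. These contribute at least

$$\det(I-\mathcal C)=\prod_i(1-x_i)\cdot\frac1k\sum_i\frac1{1-x_i}\ge\prod_i(1-x_i)^{1-1/k}.$$

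Altogether $\det(I-\mathcal C^T\mathcal C)\ge\det(I-Q^\dagger Q)^{n/k}$. Independence over $z$ then gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le C\,\mathbb E\det(I-Q^\dagger Q)^{-s},\qquad s=\frac{mn}{2k}=d\Big(1-\frac1{k^2}\Big).$$

For Haar $X$ and $Y$, this determinant is a product of independent $\mathrm{Beta}(d-k-i,k)$ variables with $0\le i<k$. Since $\mathbb E\,\mathrm{Beta}(a,k)^{-s}=\prod_{j=0}^{k-1}(a+j)/(a+j-s)$, the ratio is bounded by a constant.

### 2. Regular near-zeros

Complete $X$ to a unitary $(X,X_\perp)$. Put $T_z=X^\dagger G_z^\dagger G_zX$ and $\Gamma_z=X_\perp^\dagger G_z^\dagger G_zXT_z^{-1/2}$. The $\Gamma_z$ are standard Gaussian matrices, independent of all the $G_zX$. Let $\Gamma=(\Gamma_1\cdots\Gamma_m)$.

Call a near-zero *regular* if:

(a) $\big|\|G_zx\|^2/d-1\big|\le d^{-1/3}$ and $\|G_z^\dagger G_zx\|^2\ge1.9d^2$ for every $z$ and every column $x$ of $X$;

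(b) $\|\Gamma\|\le3\sqrt d$, and $\|\sum_z\Gamma_zA_z\|_2\ge c\sqrt d\,\|A\|_2$ for every tuple $A$ of traceless Hermitian $k\times k$ matrices.

For each $z$, (a) fails with probability at most $e^{-cd^{1/3}}$, whereas the near-zero condition has probability at least $d^{-C}$. So, given that $X$ is a near-zero, (a) holds with probability $1-o(1)$.

The first part of (b) is standard. For the second, let $\|A\|_2=1$, and let $s_1^2\ge\dots\ge s_k^2$ be the eigenvalues of $\sum_zA_z^2$. Fix a small $\nu>0$. Group the tuples into classes by dyadic values $u_j\ge\nu$ with $u_j\le\max(s_j,\nu)<2u_j$.

In the eigenbasis of $\sum_zA_z^2$, the entries $(A_z)_{ij}$ with $i\le j$ form, for each $j$, a vector in $\mathbb R^{m(2j-1)}$ of norm at most $s_j$. The vectors with $j\ge2$ determine $A$, by tracelessness. Each class therefore has a $C\nu$-net, inside the class, of size at most

$$C_\nu C^d\prod_{j\ge2}(u_j/\nu)^{m(2j-1)},$$

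where $C_\nu$ accounts for the choice of basis.

At a fixed point of the class, $\|\sum_z\Gamma_zA_z\|_2\le C\nu\sqrt d$ has probability at most $C^d\prod_{j\ge1}(\nu/u_j)^{2(d-k)}$. In the product of the two bounds, the exponents of $u_1/\nu,\dots,u_l/\nu$ sum to

$$m(l^2-1)-2l(d-k)\le-d/k\qquad(1\le l\le k).$$

The $u_j$ are nonincreasing and $u_1\ge1/(2\sqrt k)$. Summation by parts bounds the product by $C_\nu C^d\nu^{d/k}$, which is $o(1)$ for small $\nu$. Together with $\|\Gamma\|\le3\sqrt d$, this proves that (b) holds with probability $1-o(1)$.

Regular near-zeros thus carry at least half of $\mathbb EZ$. By Cauchy–Schwarz, with probability at least $c$ the tuple $G$ has a regular near-zero and satisfies Lemma 1. Call this set of tuples $\mathcal B$.

### 3. Amplification

Let $G\in\mathcal B$ have a regular near-zero $X$, and put $X(Y)=X(I-Y^\dagger Y)^{1/2}+X_\perp Y$. By Lemma 1(iii),

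$$F(X(Y))=F(X)+JY+O(\sqrt d\,\|Y\|_2^2),\qquad J^*A=2\sum_z\Gamma_z(T_z/d)^{1/2}A_z.$$

Since $T_z/d=I+O(d^{-1/3})$, property (b) shows that $J$ has a right inverse $J^+$ of norm at most $C/\sqrt d$.

Fix a small $\varrho>0$, and let $\|G'-G\|_2\le\varrho^2\sqrt d$. The corresponding map $F'$ differs from $F$ by at most $C\varrho^2\sqrt d$ on all isometries. So $w\mapsto w-F'(X(J^+w))$ sends the ball of radius $c\varrho\sqrt d$ into itself. Brouwer's theorem gives an exact zero $X'$ of $F'$ with $\|X'-X\|_2\le2\varrho$.

By Gaussian concentration, a random tuple lies within $\varrho^2\sqrt d$ of $\mathcal B$ and satisfies Lemma 1 with probability at least $1-e^{-cd}$, where $c$ now depends on $\varrho$. For such a tuple, dropping primes, we have

$$X^\dagger G_z^\dagger G_zX=t_zI,\qquad t_z=d\,(1+O(\varrho)),\qquad\|G_z^\dagger G_zX\|_2^2\ge k\,(1.9-O(\varrho))\,d^2.$$

The isometry $\tilde X=W^{1/2}X/(\sum_zt_z)^{1/2}$ spans a dark subspace, with $c_z=t_z/\sum_{z'}t_{z'}$.

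It remains to check Eq. (3), using Lemma 1. For small $\varrho$ we have $M_z\le Cc_zI$ and

$$\beta=\frac1k\sum_z\frac{\|M_z\tilde X\|_2^2}{c_z}-1\ge\frac12.$$

Also $\xi_z=d/t_z-1+O(d^{-1/2})=O(\varrho)$. Lemma 1(iii) gives $\sum_z(t_z-d)^2\le Cd^2$, so $\sum_zc_z\xi_z^2\le C/d$. These constants do not depend on $\varrho$, and we may take $\varrho$ small compared with $\epsilon$.

For $m<2d/k$, add independent dummy matrices $G_z$ to find $X$. Then define $\tilde X$ from the true outcomes only. ∎

## Appendix D: Upper bounds

### 1. From determinant contraction to concentration

For Kraus operators $L_z$ with $\sum_zL_z^\dagger L_z=I$ and a $d\times r$ isometry $X$, put $B_z=X^\dagger L_z^\dagger L_zX$. The Cartwright–Field refinement of the arithmetic–geometric mean inequality [15] gives

$$1-\sum_z(\det B_z)^{1/r}\ge\sum_z\frac{\|[B_z]_0\|_2^2}{2r\|B_z\|}. \tag{D1}$$

Say that a window of consecutive steps *leaks at rate $a$* if the left side is at least $a$ for every $X$ and every earlier record.

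**Lemma 5.** *Fix $r\ge2$. After $j$ disjoint windows that leak at rate $a$, we have $\mathcal S_t\le1-1/(r-1)+Ce^{-aj}$.*

*Proof.* By polar decomposition and iteration, every $d\times r$ matrix $Y$ satisfies

$$\sum_{\boldsymbol z}\det(Y^\dagger L_{\boldsymbol z}^\dagger L_{\boldsymbol z}Y)^{1/r}\le e^{-aj}\det(Y^\dagger Y)^{1/r}.$$

Take $Y=\rho_0^{1/2}\Gamma$ with $\Gamma$ standard Gaussian. The mean of the right side is at most $e^{-aj}$. By Cauchy–Binet, each determinant on the left has mean $r!\,e_r(\sigma_{\boldsymbol z})$.

On Gaussian polynomials of degree $2r$, the $L^1$ and $L^{1/r}$ quasinorms are equivalent, with constants independent of dimension [16]. With (A1), this gives $\sum_{\boldsymbol z}\theta_{r-1}(\sigma_{\boldsymbol z})\le Ce^{-aj}$. Finally, a normalized state has purity at least $1/(r-1)-2\theta_{r-1}$. ∎

Below, each window has the required property except with probability $p=o(1)$. For independent blocks, at least half of the first $j$ windows have it, simultaneously for all $j$, except with probability $\sum_j2^jp^{j/2}=o(1)$. For a repeated block this is immediate.

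### 2. One block with arbitrary feedback

**Lemma 6.** *Fix $k=\max\{1,2d/m\}$ and $r=k+1$. With probability at least $1-e^{-cd}$, a Haar block leaks at rate $c/d$, whatever the control.*

*Proof.* Divide the outcomes into groups of size $2d/k$. We claim that, with probability at least $1-e^{-cd}$, a given group satisfies Lemma 1(ii), (iii) and

$$\sum_{z\in\text{group}}\|[Y^\dagger G_z^\dagger G_zY]_0\|_2^2\ge cd^2 \tag{D2}$$

for all $d\times r$ matrices $Y$ with singular values in $[1/2,2]$.

Write the matrix in (D2) as $[Y^\dagger H_zY]_0+B$. Treat $B=d[Y^\dagger Y]_0$ as a free parameter of norm at most $Cd$. Take a $\nu$-net for $Y$, of size $(C/\nu)^{2dr}$, and a $\nu\sqrt d$-net for $B$, of size polynomial in $d$.

If the sum in (D2) is below $\nu^2d^2$, Lemma 1(iii) gives a net point where it is below $C\nu^2d^2$. By (A2), $d^{-1/2}[Y^\dagger H_zY]_0$ has bounded density. The group involves $(2d/k)(r^2-1)=2d(r+1)$ real coordinates, so each net point has probability at most $(C\nu)^{2d(r+1)}$. The union bound is $C^d\nu^{2d}$ times a polynomial, which proves the claim for small $\nu$.

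By Markov's inequality, at least half of the groups are good, except with probability $2e^{-cd}$. Absorb the control into $X$, and take $Y=(md)^{1/2}W^{-1/2}X$, which is admissible by Lemma 1(i). Then $B_z=Y^\dagger G_z^\dagger G_zY/(md)$, and $\|B_z\|\le36/m$ in the good groups. Each of the at least $mk/(4d)$ good groups contributes $c/m$ to (D1). ∎

### 3. Proof of Theorem 3

The proof uses an expansion property of two copies of a block, in the spirit of tensor product expanders [17]. All constants here are absolute.

Let $\mathcal K_z(O)=mK_zOK_z^\dagger$, and let $\mathcal K_z^0$ be its compression to the traceless Hermitian matrices, a real space of dimension $n=d^2-1$. On $n\times n$ matrices, define

$$\Psi(\mathcal F)=\frac1m\sum_z\mathcal K_z^0\,\mathcal F\,(\mathcal K_z^0)^T,\qquad\bar\Psi(\mathcal F)=\frac{\operatorname{tr}\mathcal F}{d^2}\,I.$$

By Lemma 1, replacing $K_z$ with $G_z/\sqrt{md}$ changes $\mathcal K_z$ by $O(m^{-1/2})$. After this replacement the summands are independent, and Wick's formula gives $\mathbb E\Psi=\bar\Psi$. They are bounded on the event $\|G_z\|\le3\sqrt d$, and truncating to that event changes the mean by at most $e^{-cd}$.

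Apply the matrix Hoeffding inequality [18], in dimension at most $2d^4$, to $\Psi$, $\Psi(I)$ and $\Psi^*(I)$. Since $m\ge N_A^4$, with probability at least $1-e^{-cN_A^2}$ we have Lemma 1(iv) and

$$\|\Psi-\bar\Psi\|_{2\to2}\le\alpha:=Cm^{-1/4},\qquad\Psi(I)\ge I/2,\qquad\Psi^*(I)\ge I/2. \tag{D3}$$

These properties are unchanged by $K_z\to K_zV$.

Let $s=\lceil5N_A/N_B\rceil$, and consider a window of $w=2s+1$ such blocks. Since $\ell\ge2s$, its controls do not depend on outcomes inside the window. Absorb them into the blocks.

For a $d\times2$ isometry $X$, let $O_0=X\operatorname{diag}(1,-1)X^\dagger/\sqrt2$. Draw the outcomes uniformly, and set $O_j=\mathcal K_{z_j}O_{j-1}$. Then $u_j=\operatorname{tr}O_j$ is a martingale. For the whole window, $\|B_{\boldsymbol z}\|\le(C/m)^w$ and $|u_w|\le m^w\|[B_{\boldsymbol z}]_0\|_2$. So the right side of (D1) is at least $C^{-w}\,\mathbb Eu_w^2$.

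Next define the compressed evolution $O_0^0=O_0$ and $O_j^0=\mathcal K_{z_j}^0O_{j-1}^0$, and put $v_j=\operatorname{tr}\mathcal K_{z_j}O_{j-1}^0$. Then

$$O_j=O_j^0+\sum_{i\le j}v_i\,\mathcal K_{z_j}\cdots\mathcal K_{z_{i+1}}(I/d).$$

Taking traces gives $|v_j|\le|u_j|+\sum_{i<j}C^{j-i}|v_i|$. Since $\mathbb Eu_j^2\le\mathbb Eu_w^2$, induction yields $\mathbb Ev_w^2\le C^w\,\mathbb Eu_w^2$.

Regard traceless matrices as vectors in $\mathbb R^n$. Let $\mathcal F_0=O_0O_0^T$, and let $\mathcal T_0=m\sum_z[M_z]_0[M_z]_0^T$ for the last block. Both are positive semidefinite, with $\operatorname{tr}\mathcal F_0=1$ and $\operatorname{tr}\mathcal T_0\ge cd$. We have

$$\mathbb Ev_w^2=\operatorname{tr}(\mathcal T\mathcal F),\qquad\mathcal F=\Psi_s\cdots\Psi_1\mathcal F_0,\qquad\mathcal T=\Psi_{s+1}^*\cdots\Psi_{2s}^*\mathcal T_0.$$

For a positive semidefinite matrix $\mathcal A$, put $\chi=\sqrt n\,\|[\mathcal A]_0\|_2/\operatorname{tr}\mathcal A\le d$. By (D3), applying $\Psi$ or $\Psi^*$ keeps at least half the trace and gives $\chi'\le2\alpha(1+\chi)$. Since $2\alpha\le m^{-0.22}$, both $\mathcal F$ and $\mathcal T$ have $\chi\le d^{-0.1}+4\alpha\le1/2$. Cauchy–Schwarz now gives

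$$\operatorname{tr}(\mathcal T\mathcal F)\ge\frac{3}{4n}\operatorname{tr}\mathcal T\operatorname{tr}\mathcal F\ge\frac{c\,4^{-s}}d.$$

The window therefore leaks at rate $C^{-w}/d$, where $w\le13N_A/N_B$. Lemma 5 with $r=2$ proves Eq. (6). ∎

## Appendix E: Proof of Theorem 1

Choose a power of two $k_0\ge1/\eta$ for which the loss $C\log k_0/k_0$ in Lemma 3 is at most $\eta/2$. For small $c$, a union bound shows that Lemmas 1 and 4 apply, with high probability, to all of the first $e^{cd}$ blocks whenever $m\le d$. For a repeated block they apply at every step. There are three cases.

*Case $2d/m\ge k_0$.* The claimed plateau is at least $1-\eta$, so the upper bound is trivial. Lemma 4 supplies dark subspaces of dimension $k_0$. Lemmas 2 and 3 then give $\mathcal S_t\ge\mathcal S_0-\eta/2\ge1-\eta$.

*Case $2\le k=2d/m<k_0$.* There are finitely many such $k$. Lemma 4 and Proposition 1 give $\mathcal S_t^{(0)}\ge1-1/k-\eta$. Lemmas 5 and 6 give $\mathcal S_t^{(0)}\le1-1/k+Ce^{-t/(Cd)}$, and the last term is below $\eta$ for $t\ge d/c$ when $c$ is small.

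*Case $m\ge2d$.* Lemmas 5 and 6 with $r=2$ give $\mathcal S_t^{(0)}\le Ce^{-t/(Cd)}$ for every input. ∎
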